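\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{A simple parallel algorithm for minimum weight set cover with small neighborhood property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ran, Zhang and Zhang gave a randomized parallel $\tau(1+3\varepsilon)$-approximation for the minimum weight set cover (MinWSC) problem on set systems with the $\tau$-{\em small neighborhood cover} ($\tau$-SNC) property. We give a short, self-contained proof of this result by means of a simpler algorithm. Its deletion phase repeats a single step: order the sets at random, and let each element keep the first set containing it. On a $\tau$-SNC system with $n$ elements and $L$ layers, and for $0<\varepsilon<\frac12$, the algorithm takes $O(L\log_{1+\varepsilon}n+\tau^2L\log n)$ rounds and has ratio $\tau(1+2\varepsilon)$ with probability at least $1-1/n$. The number of rounds is linear in $L$, which answers a question of Agarwal {\it et al.}
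\end{abstract}

\section{Introduction}

The subject of this paper is the parallel approximation of {\em minimum weight set cover} (MinWSC) on set systems with the {\em small neighborhood cover} (SNC) property.

Agarwal {\it et al.} \cite{A13,A18} introduced this property to treat vertex cover, interval cover, tree cover and related problems in one framework. A $\tau$-SNC system splits into layers, and a sequential primal-dual algorithm that follows the layers has approximation ratio $\tau$. Ran, Zhang and Zhang \cite[Theorem 3.4]{RZZ} showed that almost the same ratio is attainable in parallel. For $n$ elements, $m$ sets, $L$ layers and $0<\varepsilon<\frac12$, they obtain ratio $\tau(1+3\varepsilon)$ with high probability, in
\begin{equation}\label{eq:old}
O\Big(L\log_{1+\varepsilon}\frac{n^3}{\varepsilon^2}+4\tau^32^\tau L^2\log n\Big)
\end{equation}
rounds on $O(nm^\tau)$ machines. Our aim is a simple proof that these guarantees can be achieved.

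\subsection{Related work}

For general MinWSC, the greedy algorithm has a logarithmic ratio \cite{Chv}, and the primal-dual method has ratio $f$, the largest number of sets sharing an element \cite{BE}. Parallel counterparts are due to Berger {\it et al.} \cite{BRS} and Khuller {\it et al.} \cite{KVY}. In a $\tau$-SNC system, $f$ may be far larger than $\tau$.

The parallel algorithm of \cite{A13,A18} has two phases. A {\em forward phase} raises dual variables layer by layer and picks the sets they pay for. A {\em deletion phase} goes through the layers backwards and discards sets, until each element with a positive dual variable is covered at most $\tau^2$ times. This takes $O(L^2)$ maximal independent set computations. As recorded in \cite{RZZ}, three questions were left open in \cite{A18}:
\begin{itemize}
\item[$Q_{\rm I}$:] whether the forward phase can make the picked sets $(1-\varepsilon)$-tight in time independent of $f$;
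\item[$Q_{\rm II}$:] whether $\tau^2$ can be replaced by $\tau$;
\item[$Q_{\rm III}$:] whether $L$ iterations suffice for the deletion phase, in place of $L^2$.
\end{itemize}

Dory and Ghaffari \cite{DG} adapted this algorithm to distributed tree augmentation, where $\tau=2$. Their forward phase loses only a factor $1+\varepsilon$, and they use the structure of trees to lower the covering multiplicity from $4$ to $2$. Ran {\it et al.} \cite{RZZ} answered $Q_{\rm I}$ and $Q_{\rm II}$ for all $\tau$-SNC systems, leaving $Q_{\rm III}$ open. Their deletion phase first reaches $\tau^2$ through the independent sets of \cite{A18}, and then descends to $\tau$ by a coin-flipping process attached to those sets. We know of no other proof of their theorem.

\subsection{Our Contributions}

For $\tau$-SNC systems and $0<\varepsilon<\frac12$, we obtain ratio $\tau(1+2\varepsilon)$, with probability at least $1-1/n$, in $O(L\log_{1+\varepsilon}n+\tau^2L\log n)$ rounds on $O(nm^\tau)$ machines (Theorem \ref{thm:main}). This implies the guarantees of \cite{RZZ} and answers $Q_{\rm III}$. The proof relies on no outside result.

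The main simplification is in the deletion phase. Order the current sets at random, and let each element keep the first set containing it. Coverage is then preserved automatically, so the elements need not coordinate. Among any $\tau+1$ sets sharing an SNC element, one is covered by the others, and it disappears whenever it comes last among them. This has probability $1/(\tau+1)$, and a union bound finishes the argument. There are no auxiliary graphs, no independent sets, no search for $\tau$ sets covering a neighborhood, and no intermediate bound $\tau^2$.

The forward phase uses one update rule, $y\leftarrow(1+\varepsilon)y+\delta$. The fixed additive term $\delta$ replaces both the layer-dependent starting values and the weight preprocessing of \cite{RZZ}.

Several ingredients are borrowed. The layers and the two-phase scheme come from \cite{A13}. Geometric growth of dual variables is standard, and is used in this setting in \cite{DG,RZZ}. We let the dual constraints be slightly exceeded as in \cite{DG}, and take the scale $\beta$ from \cite{RZZ}. The random step is, after complementation, the basic step of the permutation algorithm of Beame and Luby \cite{BL} for independent sets in hypergraphs. What we add is the observation that, under the SNC property, this step alone carries out the deletion phase.

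Section \ref{sec:pre} fixes the definitions, Section \ref{sec:alg} contains the algorithm and its analysis, and Section \ref{sec:con} closes with a short discussion.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[MinWSC]
An instance consists of a set $X$ of $n\ge2$ elements, a collection $\mathcal S$ of $m$ subsets whose union is $X$, and weights $w(S)\ge0$ for $S\in\mathcal S$. The task is to cover $X$ by a subcollection of least total weight. This least weight is denoted by $\opt$.
\end{definition}

We write $\mathcal U(\mathcal P)$ for the union of a collection $\mathcal P\subseteq\mathcal S$ and $w(\mathcal P)$ for its total weight. For a function $y$ on $X$ and $A\subseteq X$, put $y(A)=\sum_{e\in A}y(e)$. The next two definitions are from \cite{A13}. The integer $\tau\ge1$ is fixed, although we display the dependence of the round bounds on it.

\begin{definition}[$\tau$-SNC]
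Let $e\in Y\subseteq X$. Then $e$ is a {\em $\tau$-SNC element in $Y$} if every collection $\mathcal P\subseteq\mathcal S$ of sets containing $e$ has a subcollection of at most $\tau$ sets that covers $\mathcal U(\mathcal P)\cap Y$. The system has the {\em $\tau$-SNC property} if every nonempty $Y\subseteq X$ has such an element.
\end{definition}

For example, among intervals through a common point, the one reaching farthest left and the one reaching farthest right cover all the others. So in interval cover every point is a $2$-SNC element.

\begin{definition}[layer decomposition]
The {\em layers} of a $\tau$-SNC system are the nonempty sets $Z_1,\dots,Z_L$ partitioning $X$ such that $Z_k$ consists of all $\tau$-SNC elements in $X\setminus(Z_1\cup\dots\cup Z_{k-1})$.
\end{definition}

We count rounds at the same granularity as \cite{RZZ}, where a sum, a max-min, or a test of whether given sets cover a neighborhood costs $O(1)$ rounds. That is, in one round a machine may evaluate a bounded number of nested sums, minima, maxima or Boolean quantifiers, each over polynomially many terms. A PRAM with polynomially many processors simulates a round in logarithmic time.

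That the layers can be found in parallel is due to \cite{A13}. We include a proof, through the form of the SNC property that we use later.

\begin{lemma}\label{lem:snc}
An element $e\in Y$ is a $\tau$-SNC element in $Y$ if and only if, among any $\tau+1$ distinct sets containing $e$, there is a set $S$ such that the other $\tau$ cover $S\cap Y$. The layers of a $\tau$-SNC system can be computed in $O(L)$ rounds on $O(nm^\tau)$ machines.
\end{lemma}

\begin{proof}
For necessity, apply the definition to the $\tau+1$ sets and let $S$ be a set left out. For sufficiency, take a smallest subcollection of $\mathcal P$ covering $\mathcal U(\mathcal P)\cap Y$. If it had more than $\tau$ sets, one of them could be dropped.

To find the next layer, let $Y$ be the set of remaining elements. Use one machine for each $e\in Y$ and each choice of $\tau$ sets containing $e$. It checks the condition for all ways of adding one more set containing $e$. The layer consists of the elements for which no machine finds a violation.
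\end{proof}

\section{Parallel algorithm for MinWSC with $\tau$-SNC}\label{sec:alg}

\subsection{Algorithm}

We use two lower bounds on $\opt$. Call $z\colon X\to\mathbb R_{\ge0}$ {\em dual feasible} if $z(S)\le w(S)$ for all $S\in\mathcal S$. Summing over the sets of an optimal cover gives $z(X)\le\opt$ for every such $z$. Also, since every element has to be covered,
$$
\beta:=\max_{e\in X}\ \min_{S\ni e}w(S)\le\opt.
$$

Algorithm \ref{alg} has a forward phase and a deletion phase, each with one {\em epoch} per layer. In the forward phase, $Y$ is the set of uncovered elements and $\mathcal C_k$ collects the sets picked in epoch $k$. An execution of lines \ref{l:order}--\ref{l:del} is called a {\em shuffle}.

\begin{algorithm}[H]
\caption{Raise-and-Shuffle}\label{alg}
\textbf{Input:} A $\tau$-SNC instance $(X,\mathcal S,w)$ and $0<\varepsilon<\frac12$.

\textbf{Output:} A set cover $\mathcal B$.
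\begin{algorithmic}[1]
\STATE compute the layers $Z_1,\dots,Z_L$
\STATE $\delta\leftarrow\varepsilon\beta/n$; $R\leftarrow\lceil(\tau+1)(\tau+3)\ln n\rceil$; $y\leftarrow0$; $Y\leftarrow X$; $\mathcal B\leftarrow\emptyset$
\FOR{$k=1$ to $L$ (forward phase)}
\STATE $Y_k\leftarrow Y$; $\mathcal C_k\leftarrow\emptyset$
\WHILE{$Y\cap Z_k\ne\emptyset$}
\STATE raise every $e\in Y\cap Z_k$: $\ y(e)\leftarrow(1+\varepsilon)y(e)+\delta$
\STATE pick into $\mathcal C_k$ every set $S$ that meets $Y$ and has $y(S)\ge w(S)$\label{l:pick}
\STATE $Y\leftarrow Y\setminus\mathcal U(\mathcal C_k)$
\ENDWHILE
\ENDFOR
\FOR{$k=L$ down to $1$ (deletion phase)}
\STATE $\mathcal B\leftarrow\mathcal B\cup\mathcal C_k$
\FOR{$i=0$ to $R$}
\STATE put $\mathcal B$ in a fresh, uniformly random order\label{l:order}
\STATE every $e\in Y_k$ marks the first set of $\mathcal B$ that contains it
\STATE delete from $\mathcal B$ the sets not marked in this shuffle\label{l:del}
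\ENDFOR
\ENDFOR
\RETURN $\mathcal B$
\end{algorithmic}
\end{algorithm}

The while loops terminate by Lemma \ref{lem:rounds}, whose proof is independent of the other lemmas. With $Y_{L+1}=\emptyset$, the forward phase gives
\begin{equation}\label{eq:Y}
Y_1=X,\qquad Y_{k+1}=Y_k\setminus\mathcal U(\mathcal C_k),\qquad Y_k\subseteq Z_k\cup\dots\cup Z_L.
\end{equation}

\subsection{Analysis}

We begin with feasibility.

\begin{lemma}\label{lem:cover}
The output $\mathcal B$ always covers $X$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal B$ covers $Y_{k+1}$ when deletion epoch $k$ begins, as it does for $k=L$. By \eqref{eq:Y}, it covers $Y_k$ once $\mathcal C_k$ is added. A shuffle preserves this, since each element of $Y_k$ keeps the set it marks. By induction, the output covers $Y_1=X$.
\end{proof}

The approximation ratio rests on the following two properties.

\begin{lemma}\label{lem:prop}
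At the end of Algorithm \ref{alg}:

{\rm(i)} with probability at least $1-1/n$, every element $e$ with $y(e)>0$ lies in at most $\tau$ sets of $\mathcal B$;

{\rm(ii)} $y(X)\le(1+2\varepsilon)\opt$.
\end{lemma}

\begin{proof}[Proof of property {\rm(i)}]
Fix $k$, and condition on the run up to the end of the first shuffle of deletion epoch $k$. At this moment $|\mathcal B|\le n$, since each element marked at most one set. Call a group of $\tau+1$ sets of $\mathcal B$ {\em crowded} if they share an element of $Y_k\cap Z_k$. There are at most $n^{\tau+1}$ crowded groups.

By Lemma \ref{lem:snc} and $Y_k\subseteq Z_k\cup\dots\cup Z_L$, each crowded group has a member $S$ such that the other members cover $S\cap Y_k$. If the group is intact when a shuffle begins, then, whatever happened before, $S$ comes last in the group with probability $1/(\tau+1)$. In that case every element of $S\cap Y_k$ lies in an earlier set, so $S$ is not marked and is deleted. Hence the probability that some crowded group stays intact through the remaining $R$ shuffles is at most
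$$
n^{\tau+1}\Big(1-\frac1{\tau+1}\Big)^R\le n^{\tau+1}\,n^{-(\tau+3)}=n^{-2}.
$$

If none stays intact, then each element of $Y_k\cap Z_k$ lies in at most $\tau$ sets of $\mathcal B$ at the end of the epoch. This remains true afterwards: the sets added later belong to $\mathcal C_1,\dots,\mathcal C_{k-1}$, and are disjoint from $Y_k$ by \eqref{eq:Y}. Every element with $y(e)>0$ belongs to some $Y_k\cap Z_k$, so a union bound over the $L\le n$ epochs proves (i).
\end{proof}

\begin{proof}[Proof of property {\rm(ii)}]
Let $z(e)$ be the value of $y(e)$ just before its last raise, with $z(e)=0$ if $e$ is never raised. Then $y(e)\le(1+\varepsilon)z(e)+\delta$.

We check that $z$ is dual feasible. Let $S\in\mathcal S$. If no element of $S$ is ever raised, then $z(S)=0$. Otherwise, consider the last iteration that raises an element of $S$, and let $y'$ be the value of $y$ at its start. Since $y$ never decreases, $z(S)\le y'(S)$. Moreover $y'(S)\le w(S)$. Indeed, either this is the very first iteration and $y'=0$, or the preceding iteration tested $S$ in line \ref{l:pick} and did not pick it, as $S$ still meets $Y$. So $z$ is dual feasible, and
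\[
y(X)\le(1+\varepsilon)z(X)+n\delta\le(1+\varepsilon)\opt+\varepsilon\beta\le(1+2\varepsilon)\opt.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rounds}
Each forward epoch has at most $T=\lceil\log_{1+\varepsilon}(n+1)\rceil$ iterations.
\end{lemma}

\begin{proof}
An element $e$ raised in the $T$th iteration of its epoch has been raised $T$ times, and so
$$
y(e)=\delta\sum_{t=0}^{T-1}(1+\varepsilon)^t=\frac\beta n\big((1+\varepsilon)^T-1\big)\ge\beta.
$$
The cheapest set containing $e$ weighs at most $\beta$, so it is picked in this iteration. Thus no element of the layer remains uncovered.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<\frac12$. On a $\tau$-SNC instance with $L$ layers, Algorithm \ref{alg} returns a set cover in $O(L\log_{1+\varepsilon}n+\tau^2L\log n)$ rounds on $O(nm^\tau)$ machines. With probability at least $1-1/n$, the cover has weight at most $\tau(1+2\varepsilon)\opt$. If the layers are given, $m+n$ machines suffice.
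\end{theorem}

\begin{proof}
The output is a cover by Lemma \ref{lem:cover}. Each of its sets was picked in line \ref{l:pick}, and so satisfies $w(S)\le y(S)$. By Lemma \ref{lem:prop}, with probability at least $1-1/n$,
$$
w(\mathcal B)\le\sum_{S\in\mathcal B}y(S)=\sum_{e\in X}y(e)\,\big|\{S\in\mathcal B\colon e\in S\}\big|\le\tau\,y(X)\le\tau(1+2\varepsilon)\opt.
$$

The layers are computed by Lemma \ref{lem:snc}. After that, use one machine for each element and one for each set. Computing $\beta$ takes $O(1)$ rounds, as does each forward iteration. So does each shuffle: every set draws an independent uniform key from $[0,1]$, and every element of $Y_k$ finds the least key among the sets of $\mathcal B$ containing it. By Lemma \ref{lem:rounds}, the total is $O(L(T+R))$ rounds.
\end{proof}

The ratio is below $\tau(1+3\varepsilon)$ and the number of rounds is within \eqref{eq:old}, so this completes the proof of the result of \cite{RZZ}.

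\begin{remark}
Real keys are only a convenience. One may draw keys from $\{0,\dots,\tau\}$ and break ties by index. A given member of a crowded group is then the only one with key $\tau$ with probability $\frac1{\tau+1}\big(\frac\tau{\tau+1}\big)^\tau\ge\frac1{3(\tau+1)}$, so it is enough to triple $R$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:con}

On a $\tau$-SNC system, one update rule and one pruning step give ratio $\tau(1+2\varepsilon)$ with high probability. The deletion phase visits each layer once, for $O(\tau^2\log n)$ rounds, which answers $Q_{\rm III}$.

Randomness is used only to ensure that, among any $\tau+1$ sets, each one comes last in some order. Families of orders with this property are known as {\em suitable}, and for fixed $\tau$ a construction of Hajnal and Spencer \cite{Sp} gives a suitable family of $O(\log\log n)$ orders on $n$ objects. If such a family on $X$ is supplied, the algorithm can be made deterministic. In each deletion epoch, use any order for the first shuffle, name each surviving set by the least element that marked it, and then shuffle once with each order of the family. No crowded group stays intact, so the ratio always holds, and for fixed $\tau$ the deletion phase takes $O(L\log\log n)$ rounds. It is then the forward phase that determines the number of rounds.

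\end{document}
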